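# Strong consistency of kernel estimators of extreme conditional quantiles under adaptive designs: a sharp condition on the kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the kernel estimator of extreme conditional quantiles when each covariate may depend arbitrarily on the past, and each response has, given the past, a continuous law that depends only on its covariate. For every bounded kernel with compact support, we bound the relative error of the exceedance probability, simultaneously over sample sizes, locations, bandwidths and levels. The bound contains a Dini sum of the modulus of continuity $\omega$ of the kernel, and in the worst case this sum is a true threshold for consistency. It can be dropped for all designs and all kernels of modulus $\omega$ if and only if $\int_r^1\omega(s)\,ds/s=O(\log\log(1/r))$ as $r\to0$. For independent data and kernels with polynomial covering numbers it can always be dropped, and the result then sharpens a theorem of Girard and Louhichi.

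## 1 Introduction

A conditional quantile can be estimated by inverting a kernel estimator of the conditional survival function. For independent data and a fixed level, the almost sure theory of such smoothers goes back to [19]. It now includes exact rates and uniformity in the bandwidth [7, 8, 20]. Finite-sample bounds that adapt to the local amount of data are given in [1, 17].

Less is known when the exceedance probability $\alpha=\alpha_n$ tends to zero. Pointwise limit laws are proved in [2, 3] for independent data and in [4] under mixing, and a uniform strong rate for a conditional tail index estimator is obtained in [10]. The closest work to ours is that of Girard and Louhichi [9]. For independent pairs with a density, they bound the relative error of the exceedance probability almost surely by a bias term plus

$$\frac{C}{\hat g_n(x)}\sqrt{\frac{\log(\alpha_n^{-1}h_n^{-d})\vee\log\log n}{nh_n^d\alpha_n}},\tag{1}$$

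where $h_n$ is the bandwidth and $\hat g_n$ is the kernel density estimator of the covariate. They need $nh_n^d\alpha_n/\log n\to\infty$, an a priori bound on the estimator, and a condition on ratios of tail probabilities.

In autoregressions and sequential experiments the covariates react to earlier responses. For the regression mean, martingale methods then give pointwise bounds with a random normalization [5]. Uniform bounds with a factor $\sqrt{\log n}$ or $\log n$ are known for Lipschitz kernels and specific classes of nonstationary regressors [6, 21]. These results do not address relative errors in the tail. Moreover, polynomial covering numbers no longer guarantee uniform convergence in a sequential setting, because a design can perform a bisection [14, 15, 18].

We determine how much regularity of the kernel is needed to overcome this obstruction. Suppose that the response depends on the past only through its covariate. Theorem 1 gives an error bound with no assumption on the design, in which the roughness of the kernel enters through one explicit sum. Theorem 2 shows that, for every modulus of continuity whose sum diverges, some kernel and some design make the estimator fail at an effective sample size of the order of this sum. Together they give a necessary and sufficient condition on the modulus for the bound of the independent case to hold for all designs. In the setting of [9], Theorem 1 removes the a priori bound, the ratio condition and the term $\log(1/\alpha_n)$.

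The results are stated in Section 2 and illustrated in Section 3. Section 4 contains the proofs, and auxiliary arguments are gathered in the Appendix.

## 2 Main results

Let $(\mathscr F_i)_{i\ge0}$ be a filtration on a complete probability space. Let $\bar F(y|x)$, $y\in\mathbb R$, $x\in\mathbb R^d$, be jointly measurable, and a continuous survival function in $y$ for each $x$. We assume:

$(\mathscr A_1)$ For $i\ge1$, $X_i$ is $\mathscr F_{i-1}$-measurable, $Y_i$ is $\mathscr F_i$-measurable, and $\mathbb P(Y_i>y\,|\,\mathscr F_{i-1})=\bar F(y|X_i)$.

No stationarity, mixing or density is required. On the other hand, mixing does not imply $(\mathscr A_1)$. We call the design *exogenous* if all the $X_i$ are $\mathscr F_0$-measurable. Independent pairs are of this type, with $\mathscr F_i=\sigma((X_j)_{j\ge1},Y_1,\dots,Y_i)$.

The kernel satisfies:

$(\mathscr K_1)$ $K$ is a Borel probability density and $\kappa:=\sup K<\infty$.

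$(\mathscr K_2)$ $K(u)=0$ for $\|u\|>1$.

Put $w_i=w_i(x,h)=K((x-X_i)/h)/\kappa$ and $W=\sum_{i\le n}w_i=nh^d\hat g_n(x)/\kappa$. When $W>0$ and $0<\alpha<1$, the estimators are

$$\bar F_n(y|x)=\frac1W\sum_{i\le n}w_i\mathbf 1_{Y_i>y},\qquad \hat q_n(\alpha|x)=\inf\{y:\bar F_n(y|x)\le\alpha\}.$$

As in [9], the error is measured by $R_n=\bar F(\hat q_n(\alpha|x)|x)/\alpha-1$. The bias is described by

$$A(y,x,h)=\sup_{\|u-x\|\le h}\left|\frac{\bar F(y|u)}{\bar F(y|x)}-1\right|,\qquad B=\sup\{A(y,x,h):\ \alpha/2\le\bar F(y|x)\le2\alpha\}.$$

A *modulus* is a nondecreasing concave function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. It is a modulus of $K$ if $|K(u)-K(v)|\le\kappa\,\omega(\|u-v\|)$ for all $u,v$. Every kernel has the modulus $\mathbf 1_{(0,\infty)}$, and a continuous kernel has one with $\omega(0+)=0$. Define the Dini sum

$$D(v)=\sum_{0\le j\le v}\omega(2^{-j}),\qquad v\ge0,$$

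over integers $j$. It satisfies $1\le D(v)\le1+v$ and $D(2v)\le2D(v)$. We use two further conditions, the first of which is that of [9]:

$(\mathscr K_3)$ For some $C,\nu>0$, every probability measure $P$ and every $\varepsilon\in(0,1)$, the class $\{K((x-\cdot)/h):x\in\mathbb R^d,h>0\}$ is covered by $C\varepsilon^{-\nu}$ balls of radius $\varepsilon\kappa$ in $L_2(P)$.

$(\mathscr K_4)$ $D(v)=O(\log v)$ as $v\to\infty$. Equivalently, $\int_r^1\omega(s)\,ds/s=O(\log\log(1/r))$ as $r\to0$.

Finally, fix a Borel set $S\subset\mathbb R^d$ and $\delta\in(0,1)$. For $x\in S$, let

$$M=\#\{i\le n:\|X_i-x\|\le4h\},\qquad N=\#\{i\le n:\operatorname{dist}(X_i,S)\le4h\},$$

so that $W\le M\le N\le n$. With $\mathrm{LL}(v)=\log\log(v+16)\ge1$, put

$$\ell=\log(N/W)+\mathrm{LL}(N)+\log(1+|\log h|)+\log(1/\delta).$$

**Theorem 1** *Assume $(\mathscr A_1)$, $(\mathscr K_1)$, $(\mathscr K_2)$. Let $\omega$ be a modulus of $K$ and put $\Lambda=\ell+D(M\alpha)$. There is a constant $C$, depending only on $d$, such that with probability at least $1-\delta$,*

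$$1\wedge|R_n|\le C\left(B+\sqrt{\frac{\Lambda}{W\alpha}}\right)\tag{2}$$

*simultaneously for all $n\ge1$, $x\in S$, $h>0$ and $\alpha\in(0,1)$ with $W>0$.*

*The same holds with $\Lambda=\ell$, and with $C$ depending also on the kernel, in each of the following cases:*

*(a) $\omega$ satisfies $(\mathscr K_4)$;*

*(b) the design is exogenous and $K$ satisfies $(\mathscr K_3)$.*

*In these two cases one also has, on the same event, with $\eta=\Lambda/(W\alpha)$ and $r=C(\sqrt\eta+\eta)$,*

$$\inf_{\|u-x\|\le h}\bar F(\hat q_n(\alpha|x)|u)\le\alpha(1+r),\qquad\sup_{\|u-x\|\le h}\bar F(\hat q_n(\alpha|x)|u)\ge\alpha(1-r).\tag{3}$$

The event does not depend on $n$, so letting $\delta\downarrow0$ gives almost sure statements. The location, bandwidth and level may all be chosen from the data. For a continuous kernel, take $\omega(0+)=0$, so that $D(v)=o(v)$. The estimator is then uniformly consistent over windows on which $M/W$ is bounded, $B\to0$ and $W\alpha/\ell\to\infty$.

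The setting of [9] falls under case (b). With $S=\mathbb R^d$ and $1/n\le h\le1$, the stochastic term in (2) is of order

$$\sqrt{\frac{\log\big(\kappa/(h^d\hat g_n(x))\big)+\log\log n}{nh^d\alpha\,\hat g_n(x)}}.$$

Compared with (1), $\log(1/\alpha)$ has disappeared and $\hat g_n(x)$ has moved under the square root. The Appendix shows how the bound of [9] follows from (3). Case (b) uses standard empirical process tools. The main contribution is the treatment of general designs, together with the following converse.

**Theorem 2** *Let $\omega$ be any modulus, and let $K(u)$ be proportional to $\omega((1-\|u\|)_+)$. This kernel has modulus $\omega$ and satisfies $(\mathscr K_1)$–$(\mathscr K_3)$. Let $h_n\to0$ and $\alpha_n\in(0,1/4]$ be deterministic, and suppose that $D(n\alpha_n)\to\infty$ along an infinite set $\mathscr N$ of integers.*

*Then there are a bounded design and independent uniform responses satisfying $(\mathscr A_1)$ with $B=0$, a sequence $n_k\uparrow\infty$ in $\mathscr N$, and random points $x_k$, such that almost surely, for all large $k$,*

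$$W\alpha\ge2^{-10}D(n\alpha)\quad\text{and}\quad R_n>1\qquad\text{at }(n,x,h,\alpha)=(n_k,x_k,h_{n_k},\alpha_{n_k}).$$

*Moreover, (2) holds with $\Lambda=\ell$ for all kernels of modulus $\omega$ and all data satisfying $(\mathscr A_1)$ if and only if $\omega$ satisfies $(\mathscr K_4)$. If $(\mathscr K_4)$ fails, the construction can be arranged so that $W\alpha/\ell\to\infty$ while $R_n>1$.*

Thus the requirement $W\alpha/D(M\alpha)\to\infty$ cannot be weakened. When $(\mathscr K_4)$ fails, we do not claim that (2) gives the best rate above this threshold.

In cases (a) and (b), the rate is already attained by independent data.

**Proposition 1** *Let the pairs $(X_i,Y_i)$ be i.i.d., with $Y_i$ continuously distributed and independent of $X_i$. Let $S$ be compact with nonempty interior, and let $X_1$ have a density bounded away from $0$ and $\infty$ near $S$. Assume $(\mathscr K_1)$, $(\mathscr K_2)$, and either $(\mathscr K_3)$ or $(\mathscr K_4)$. Let $h_n\to0$ and $\alpha_n\le1/2$ be deterministic, put $L_n=\log(1/h_n)+\log\log n$, and suppose that $nh_n^d\alpha_n/L_n\to\infty$. Then*

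$$\limsup_{n\to\infty}\sqrt{nh_n^d\alpha_n/L_n}\ \sup_{x\in S}|R_n|>0\quad\text{almost surely.}$$

## 3 Examples

For Hölder kernels, such as the Epanechnikov, triangular and biweight kernels, $D$ is bounded and case (a) applies. If $\omega(r)\asymp(\log(1/r))^{-\gamma}$, then $(\mathscr K_4)$ holds exactly when $\gamma\ge1$. For $0<\gamma<1$, the term $D(M\alpha)$ is of order $(M\alpha)^{1-\gamma}$. The kernel of Theorem 2 then meets all the kernel assumptions of [9], continuity included, and yet it fails for some designs. For the uniform kernel $D(v)\sim v$, so the estimator can fail even in a window containing a fixed fraction of the sample.

To obtain explicit rates, let $S$ be compact, let $S'\supset S$ be bounded and open, and put $T_n=\#\{i\le n:X_i\in S'\}$. Consider the condition:

$(\mathscr A_2)$ $T_n\to\infty$ almost surely, and there are an integer $\mu\ge1$ and $c>0$ such that $\mathbb P(X_{i+\mu}\in E\,|\,X_1,\dots,X_i)\ge c\,\mathrm{Leb}(E)$ on $\{X_i\in S'\}$, for all $i$ and all Borel $E\subset S'$.

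It holds for i.i.d. covariates whose density is bounded below on $S'$. With $\mu=d$, it also holds for autoregressions $X_i=(Y_{i-1},\dots,Y_{i-d})$ that return infinitely often to $S'$ and have a continuous positive transition density. Null recurrent chains, such as a random walk with Cauchy steps, are allowed.

**Corollary 1** *Assume $(\mathscr A_1)$, $(\mathscr A_2)$, $(\mathscr K_1)$, $(\mathscr K_2)$, with $K$ continuous, in case (a) or (b). Let $h_n$ and $\alpha_n$ be possibly random, and put $L_n=\log(1/h_n)+\mathrm{LL}(T_n)$. Suppose that, almost surely, $h_n\to0$, $T_nh_n^d\alpha_n/L_n\to\infty$ and $B_n:=\sup_{x\in S}B\to0$. Then*

$$\sup_{x\in S}|R_n|=O\left(B_n+\sqrt{\frac{L_n}{T_nh_n^d\alpha_n}}\right)\quad\text{almost surely.}$$

Consider now the two models treated in [9]. They are the Pareto model $\bar F(y|x)=y^{-\theta(x)}$, $y\ge1$, and the exponential model $\bar F(y|x)=e^{-\theta(x)y}$, $y\ge0$. Write $q(\alpha|x)$ for the true quantile.

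**Corollary 2** *Let $\theta$ be Lipschitz and bounded away from zero on $S'$. In Corollary 1, replace the assumption $B_n\to0$ by $\alpha_n\to0$ and $h_n\log\alpha_n\to0$. Then $\sup_{x\in S}|\hat q_n(\alpha_n|x)/q(\alpha_n|x)-1|$ in the Pareto model, and $\sup_{x\in S}|\hat q_n(\alpha_n|x)-q(\alpha_n|x)|$ in the exponential model, are almost surely*

$$O\left(h_n\log(1/\alpha_n)+\sqrt{\frac{L_n}{T_nh_n^d\alpha_n}}\right).$$

*If $\liminf T_n/n>0$ almost surely, a suitable bandwidth makes this bound tend to zero whenever $n\alpha_n/((\log n)^d\log\log n)\to\infty$.*

For independent data, the conditions of the corresponding corollaries in [9] force $n\alpha_n/(\log n)^{d+1}\to\infty$.

## 4 Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line. We write $\Phi(a,z)=\sqrt{az}+z$. By $(\mathscr A_1)$ and continuity, $U_i=\bar F(Y_i|X_i)$ is uniform on $(0,1)$, $\mathscr F_i$-measurable and independent of $\mathscr F_{i-1}$. Put

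$$\xi_i(t)=\mathbf 1_{U_i\le t}-t,\qquad Z_n(t)=\sum_{i\le n}w_i(x,h)\,\xi_i(t).$$

### 4.1 Proof of Theorem 1

The theorem rests on the following inequality.

**Proposition 2** *Put $\Lambda_t=\ell+D(Mt)$ in general, and $\Lambda_t=\ell$ in cases (a) and (b). With probability at least $1-\delta$, for all $n\ge1$, $x\in S$, $h>0$ and $t\in(0,1]$ with $W\ge1$,*

$$|Z_n(t)|\le C\,\Phi(tW,\Lambda_t).$$

We need two lemmas. The first is a weighted inequality, uniform in time and level, in the spirit of [11]. It is proved in the Appendix.

**Lemma 1** *Let $v_i\in[0,1]$ be $\mathscr F_{i-1}$-measurable, $V_n=\sum_{i\le n}v_i$ and $z\ge0$. With probability at least $1-e^{-z}$, for all $n$ and all $t\in[0,1]$,*

$$\Big|\sum_{i\le n}v_i\xi_i(t)\Big|\le C\,\Phi\big(tV_n,\,z+\mathrm{LL}(V_n)\big).$$

For $s\in\mathbb Z$, partition $\mathbb R^d$ into congruent half-open cubes of diameter $2^{-s}$, and keep those that meet $S$. For such a cube $Q$, let $Q^*=\{u:\operatorname{dist}(u,Q\cap S)\le2^{-s}\}$. Each point lies in at most $C$ of the sets $Q^*$.

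**Lemma 2** *Fix $s$ and $z\ge0$. Let $\tau$ be a stopping time, let $Q$ be an $\mathscr F_\tau$-measurable cube of the partition, and put $e_i=\mathbf 1\{i>\tau,\ X_i\in Q^*\}$. With probability at least $1-e^{-z}$,*

$$\Big|\sum_{i\le n}e_iw_i\xi_i(t)\Big|\le C\,\Phi\big(tW',\ z+\mathrm{LL}(M')+D(tM')\big)$$

*for all $n$, $t\in(0,1]$, $x\in Q$, $h\in(2^{-s-1},2^{-s}]$, and all reals $M'\ge W'>0$ such that $\sum_{i\le n}e_i\le M'$ and $\sum_{i\le n}e_iw_i\le W'$. Under $(\mathscr K_4)$, $D(tM')$ may be replaced by $\log(M'/W')$.*

**Proof of Lemma 2.** Write $\omega_j=\omega(2^{-j})$, which is positive by concavity. Divide $Q\times(2^{-s-1},2^{-s}]$ dyadically into $2^{(d+1)j}$ cells of depth $j$. If $(x,h)$ and $(x',h')$ lie in one such cell and $\|x-u\|\le h$, then

$$\Big\|\frac{x-u}h-\frac{x'-u}{h'}\Big\|\le\frac{|h-h'|+\|x-x'\|}{h'}\le3\cdot2^{-j}.$$

By symmetry and $(\mathscr K_2)$, each $w_i$ therefore oscillates by at most $3\omega_j$ on a cell. Let $\vartheta_j$ be the centre of the cell of depth $j$ containing $(x,h)$, and set

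$$w_i^{[j]}=\max_{j'\le j}\big(w_i(\vartheta_{j'})-3\omega_{j'}\big)_+ .$$

This quantity is nondecreasing in $j$, depends on $(x,h)$ only through the cell of depth $j$, and satisfies $0\le w_i-w_i^{[j]}\le6\omega_j$.

Put $j_0=0$ and, for $k\ge1$, $j_k=\inf\{j\ge0:6\omega_j\le2^{-k}\}$. Set $a_i^{(0)}=0$, and $a_i^{(k)}=w_i^{[j_k]}$ for $k\ge1$ with $j_k<\infty$. Then

$$0\le w_i-a_i^{(k)}\le2^{-k},\qquad\Delta_i^{(k)}:=a_i^{(k)}-a_i^{(k-1)}\in[0,2^{1-k}].$$

Since $j<j_k$ exactly when $2^{-k}<6\omega_j$, we have, whenever $j_m<\infty$,

$$\sum_{k=1}^m2^{-k}j_k=\sum_{j<j_m}\sum_{k=1}^m2^{-k}\mathbf 1\{2^{-k}<6\omega_j\}\le12D(j_m).\tag{4}$$

Index the cells by their relative position in $Q\times(2^{-s-1},2^{-s}]$. For each $k$, this gives $2^{(d+1)j_k}$ predictable sequences $2^{k-1}e_i\Delta_i^{(k)}$ with values in $[0,1]$. Apply Lemma 1 to each of them with parameter $z+1+k+(d+1)j_k$, and to $(e_i)$ with parameter $z+1$. The total probability of failure is less than $e^{-z}$.

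Put $\zeta=z+\mathrm{LL}(M')$, $\beta_k=2^{-k}(\zeta+k+j_k)$ and $W_k=\sum_{i\le n}e_i\Delta_i^{(k)}$. Off the exceptional event,

$$\Big|\sum_{i\le n}e_i\Delta_i^{(k)}\xi_i(t)\Big|\le C\big(\sqrt{tW_k\beta_k}+\beta_k\big),\qquad\sum_kW_k\le W',\qquad W_k\le2^{1-k}M'.$$

Let $k_1$ be the largest $k\ge0$ with $j_k\le tM'$. By maximality, $2^{-k_1}<12\,\omega_{\lfloor tM'\rfloor}$, so that $2^{-k_1}tM'\le12D(tM')$. The remainder $w_i-a_i^{(k_1)}$ thus contributes at most

$$2^{-k_1}\sum_{i\le n}e_i(\mathbf 1_{U_i\le t}+t)\le C2^{-k_1}(tM'+\zeta)\le C\big(D(tM')+\zeta\big).$$

By (4), $\sum_{k\le k_1}\beta_k\le C(\zeta+D(tM'))$. Hence

$$\Big|\sum_{i\le n}e_iw_i\xi_i(t)\Big|\le C\big(\sqrt t\,\Sigma+\zeta+D(tM')\big),\qquad\Sigma=\sum_{k=1}^{k_1}\sqrt{W_k\beta_k}.\tag{5}$$

The Cauchy–Schwarz inequality gives $\Sigma\le C\sqrt{W'(\zeta+D(tM'))}$, which proves the first claim.

Under $(\mathscr K_4)$, $\omega_j\to0$ and every $j_m$ is finite. By (4), $2^{-m}j_m\le C\log(j_m+2)\le C\sqrt{j_m+2}$, so $j_m\le C4^m$. Using (4) again, $\sum_{k\le m}\beta_k\le C(\zeta+m)$ for all $m$. Let $k_0=\lceil\log_2(M'/W')\rceil$. Apply Cauchy–Schwarz for $k\le k_0$, and the bound $W_k\le2^{1+k_0-k}W'$ for $k>k_0$. This gives

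$$\Sigma\le C\sqrt{W'(\zeta+k_0)}+C\sum_{k>k_0}\sqrt{2^{k_0-k}W'(\zeta+k)}\le C\sqrt{W'(\zeta+k_0)}.$$

Also $D(tM')\le C\log(2+tM')\le C(1+k_0+\sqrt{tW'})$. Inserting both bounds in (5) proves the second claim. ■

**Proof of Proposition 2.** It suffices to treat $t\ge1/N$. Indeed, for $t<1/N$ we have $-1\le Z_n(t)\le Z_n(1/N)+1$, and the bound at $t=1/N$ is at most $C\ell$. Case (b) is proved in the Appendix. Here we treat the general case and case (a).

*Ranking the cubes.* The design may visit any cubes it likes, so we index them by the order in which they fill up. For $s\in\mathbb Z$ and $l\ge0$, attach to each cube the clock

$$c_n(Q)=\sum_{i\le n}\mathbf 1\{X_i\in Q^*\}\big(\mathbf 1\{U_i\le2^{-l}\}+2^{-l}\big).$$

Its increments are at most 2. For $p\ge1$, let $\tau_p(Q)=\inf\{n:c_n(Q)\ge2^p\}$. List the cubes with $\tau_p(Q)<\infty$ by increasing $\tau_p(Q)$, breaking ties by a fixed enumeration. Only finitely many clocks are nonzero at any time. The time of the $\rho$-th cube in the list is therefore a stopping time (infinite if there is no such cube), and the cube is known at that time.

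Apply Lemma 2 to this time and this cube, with

$$z=z_0+2\log\big((|s|+1)(l+1)p\rho\big),\qquad z_0=\log(1/\delta)+C.$$

Apply also Lemma 1 to $v_i=\mathbf 1\{X_i\in\bigcup_QQ^*\}$ with parameter $z_0+2\log(|s|+1)$. For $C$ large, all these bounds hold together with probability at least $1-\delta$. We work on this event.

Fix $n,x,h,t$ with $W\ge1$ and $t\ge1/N$. Choose $s$ and $l$ with $2^{-s-1}<h\le2^{-s}$ and $2^{-l-1}<t\le2^{-l}$. Let $Q$ be the cube containing $x$, and write $\tau_p=\tau_p(Q)$. If $w_i>0$ then $X_i\in Q^*$, and $Q^*$ contains at most $M$ of $X_1,\dots,X_n$. We have

$$z_0+\log(|s|+1)+\log(l+1)+\mathrm{LL}(N)\le C\ell .$$

By Lemma 1, the clocks of all the cubes add up to at most $C(tN+\ell)$ at time $n$. So if $\tau_p\le n$, the rank $\rho_p$ of $Q$ in the $p$-th list is at most $C2^{-p}(tN+\ell)$.

Let $p_0\le p_1$ be the least integers with $2^{p_0}\ge2\ell$ and $2^{p_1}\ge2(tW+\ell)$. For $p_0\le p\le p_1$ with $\tau_p\le n$, we get $\rho_p\le C2^{p_1-p}N/W$ and $\log p\le C\ell$. The parameter $z$ attached to $(Q,p)$ thus satisfies

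$$z+\mathrm{LL}(M)\le C(1+p_1-p)\,\ell.\tag{6}$$

*Cutting the sum.* We split $Z_n(t)$ at the times $\tau_{p_0},\dots,\tau_{p_1}$.

The indices $i\le\tau_{p_0}\wedge n$ contribute at most $c_{\tau_{p_0}\wedge n}(Q)\le2^{p_0}+2\le C\ell$.

For $p_0\le p<p_1$, the block $\tau_p<i\le\tau_{p+1}\wedge n$ contains at most $M'=\min(M,2^{l+p+2})$ points of $Q^*$. Use Lemma 2 at time $\tau_{p+1}\wedge n$ with $W'=M'$. We have $tM'\le2^{p+2}$, and $\ell+D(tM')\le\min(\Lambda_t,C2^p)$ in the general case. In case (a), $D(tM')$ is replaced by $\log(M'/W')=0$. By (6), the block contributes at most $C(1+p_1-p)\sqrt{2^p\Lambda_t}$ in both cases. The sum over $p$ is at most

$$C\sqrt{2^{p_1}\Lambda_t}\le C\,\Phi(tW,\Lambda_t).$$

For the last block $\tau_{p_1}<i\le n$, use Lemma 2 with $(W',M')=(W,M)$. By (6) and $\log(M/W)\le\ell$, it contributes at most $C\Phi(tW,\Lambda_t)$. ■

We now deduce Theorem 1. Write $\hat q=\hat q_n(\alpha|x)$ and $G(t)=t+Z_n(t)/W=W^{-1}\sum_{i\le n}w_i\mathbf 1_{U_i\le t}$. Let $\pi_-$ and $\pi_+$ be the infimum and the supremum in (3).

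If $w_i>0$, then $U_i<\pi_-$ implies $Y_i>\hat q$, and $Y_i\ge\hat q$ implies $U_i\le\pi_+$. By the definition of $\hat q$, the weight of $\{Y_i>\hat q\}$ is at most $\alpha W$, while that of $\{Y_i\ge\hat q\}$ exceeds $\alpha W$. Hence

$$G(t)>\alpha\ \Rightarrow\ \pi_-\le t,\qquad G(t)\le\alpha\ \Rightarrow\ \pi_+>t.\tag{7}$$

Put $\eta=\Lambda/(W\alpha)$ and $r=C_1(\sqrt\eta+\eta)$, with $C_1\ge1$ large. We claim that (3) holds in cases (a) and (b), and also in the general case if $r\le1$.

If $W<1$, then $r\ge1/\alpha$ and (3) is trivial. Otherwise let $t=\alpha(1\pm r)$. If $t\notin(0,1]$, the corresponding half of (3) is again trivial. If $t\in(0,1]$, then $\Lambda_t\le2\Lambda$, and Proposition 2 gives

$$\frac{|Z_n(t)|}{W\alpha}\le C\big(\sqrt{(1+r)\eta}+\eta\big)\le\frac r2+C'(\sqrt\eta+\eta)<r,$$

provided $C_1>2C'$. The claim now follows from (7).

If $B+r>1/4$, then (2) is trivial. Suppose that $B+r\le1/4$, and put $\pi=\bar F(\hat q|x)$.

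If $\pi>\alpha(1+2B+2r)$, choose $y\ge\hat q$ with $\bar F(y|x)=\min(\pi,2\alpha)$. Then

$$\pi_-\ge(1-B)\bar F(y|x)>\alpha(1-B)(1+2B+2r)\ge\alpha(1+r),$$

contradicting (3). If $\pi<\alpha(1-B-r)$, choose $y\le\hat q$ with $\bar F(y|x)=\max(\pi,\alpha/2)$. Then

$$\pi_+\le(1+B)\bar F(y|x)<\alpha(1+B)(1-B-r)\le\alpha(1-r),$$

again contradicting (3). So $|R_n|\le2(B+r)$, and (2) follows because $\eta\le1$. ■

### 4.2 Proof of Theorem 2

A modulus is subadditive, so $K$ has modulus $\omega$. Condition $(\mathscr K_3)$ holds because $K$ is a bounded monotone function of $\|u\|$ [16, Lemma 22].

Let the $U_i$ be independent and uniform, $Y_i=1-U_i$, and $\mathscr F_i=\sigma(U_1,\dots,U_i)$. Then $\bar F(y|x)$ does not depend on $x$, and $B=0$. Starting from $n_0=0$, choose $n_k\in\mathscr N$ so that $n_k\ge2n_{k-1}$, $D(n_k\alpha_{n_k})\ge16k^2$ and, for $k\ge2$, $h_{n_k}\le h_{n_{k-1}}/5$. All design points lie on the first coordinate axis, which we identify with $\mathbb R$. We adapt the bisection argument of [14, 18], applying it to batches of about $1/\alpha$ observations near the edge of the window.

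Fix $k$ and write $n,h,\alpha$ for $n_k,h_{n_k},\alpha_{n_k}$. Split the indices $n_{k-1}<i\le n$ into $J$ consecutive batches of size $b=\lceil1/\alpha\rceil$, with $J$ maximal. Then $J\ge\lfloor n\alpha/4\rfloor$. Put $X_i=0$ for the leftover indices. Call a batch *empty* if all its $U_i$ exceed $2\alpha$. These events are independent and have probability $(1-2\alpha)^b\ge1/32$.

Start from $I_0=[0,1]$. For $j=1,\dots,J$, let $m_j$ be the midpoint of $I_{j-1}$, and place the whole $j$-th batch at $h(1+m_j)$. Let $I_j$ be the leftmost quarter of $I_{j-1}$ if the batch is empty, and the rightmost quarter otherwise. Each $X_i$ is then $\mathscr F_{i-1}$-measurable, and the design is bounded.

Let $u^*$ be the left endpoint of $I_J$, and put $x_k=h(2+u^*)$. The window of $x_k$ meets the axis inside $[h,4h]$, so earlier points and leftover points have weight zero. A point of batch $j$ has weight $\omega((m_j-u^*)_+)$. This is at least $\omega(4^{-j})$ if the batch is empty, and zero otherwise. Therefore

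$$W\alpha\ge\sum_{j=1}^J\omega(4^{-j})\,\mathbf 1\{\text{batch }j\text{ is empty}\}.$$

Let $D'=\sum_{j=1}^J\omega(4^{-j})$. Since $n\alpha\le4(2J+1)$, we have $D(n\alpha)\le4D(2J+1)\le8+8D'$. Hence $D'\ge D(n\alpha)/16\ge k^2$.

The random sum above has mean at least $D'/32$ and variance at most $D'$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely $W\alpha\ge D'/64\ge2^{-10}D(n\alpha)$ for large $k$. Moreover, $\hat q_n(\alpha|x_k)$ is a response of positive weight, and every such response has $U_i>2\alpha$. Thus $R_n>1$.

If $(\mathscr K_4)$ holds, Theorem 1(a) applies. If it fails, then $D(v)/\log v\to\infty$ along some sequence of integers $v$. Let $\mathscr N$ consist of their squares, and take $\alpha_n=\min(1/4,n^{-1/2})$, $h_n=1/n$ and $S=\mathbb R^d$. For fixed $\delta$ and $W\ge1$ we have $\ell\le C\log n$. So $W\alpha/\ell\to\infty$ along $(n_k)$, while $R_n>1$ and $B=0$. With probability one, (2) with $\Lambda=\ell$ is then false for every constant $C$. ■

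### 4.3 Proof of Proposition 1

Let $\varepsilon>0$ be small and let $\lambda\ge2$ be a large integer, chosen in this order. Consider $n=\lambda^k$ and $n'=n/\lambda$, and write $h,\alpha,L$ for $h_n,\alpha_n,L_n$. Put $m=nh^d\alpha$. Choose $J\asymp h^{-d}$ points of $S$ at mutual distances greater than $2h$.

At each of these points, $\mathbb Ew_1\asymp\mathbb Ew_1^2\asymp h^d$. Since $nh^d/L\to\infty$, Bernstein's inequality and the Borel–Cantelli lemma show that almost surely, for large $k$ and at all $J$ points,

$$\sum_{i\le n}w_i\asymp nh^d,\qquad\sum_{i\le n'}w_i\asymp n'h^d,\qquad\sum_{n'<i\le n}w_i^2\asymp nh^d,$$

with constants that do not depend on $\lambda$.

Put $r=\varepsilon\sqrt{L/m}$ and $t=\alpha(1-r)$. By (7), $|R_n|\ge r$ at any point where $Z_n(t)>r\alpha W$, and $r\alpha W\le C_2\varepsilon\sqrt{mL}$. By Proposition 2, almost surely for large $k$,

$$|Z_{n'}(t)|\le C\,\Phi(m/\lambda,L)\le\varepsilon\sqrt{mL}$$

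at all $J$ points, if $\lambda$ is large enough.

Given the design, the increments $Z_n(t)-Z_{n'}(t)$ are independent over the points and over $k$, and have variance of order $m$. We use Kolmogorov's lower bound [13, Lemma 8.1]. It provides $c_0>0$ such that a sum of independent centred variables bounded by 1, with variance $v$, exceeds $y$ with probability at least $e^{-y^2/v}$ whenever $\sqrt v/c_0\le y\le c_0v$.

For small $\varepsilon$ and large $k$, each increment therefore exceeds $(C_2+1)\varepsilon\sqrt{mL}$ with probability at least $e^{-L/2}$. At least one of the $J$ increments does so with probability at least $1-\exp(-Je^{-L/2})$, and $Je^{-L/2}\ge c(\log n)^{-1/2}$. These probabilities have a divergent sum over $k$. By the second Borel–Cantelli lemma, the upper limit in the proposition is at least $\varepsilon$. ■

### 4.4 Proofs of corollaries

**Proof of Corollary 1.** Let $E\subset S'$ be a dyadic cube of side $2^{-j}$. Restrict $i$ to one residue class modulo $\mu$. By $(\mathscr A_2)$ and the inequality $1-(1-e^{-1})p\le e^{-p/2}$, the process

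$$\exp\sum_i\Big(\tfrac c2\,\mathrm{Leb}(E)\mathbf 1\{X_i\in S'\}-\mathbf 1\{X_{i+\mu}\in E\}\Big)$$

is a supermartingale. It ever exceeds $e^{(d+1)j}$ with probability at most $e^{-(d+1)j}$, and there are at most $C2^{dj}$ such cubes. Hence, almost surely, for all large $j$, all such $E$ and all $n$,

$$\#\{i\le n:X_i\in E\}\ge\tfrac c2\,2^{-dj}(T_n-\mu)-\mu(d+1)j.$$

The kernel is bounded below on some ball. For small $h$ and any $x\in S$, the weights are therefore bounded below on a dyadic cube $E\subset S'$ with side of order $h$. Since $T_nh_n^d/\log(1/h_n)\to\infty$, we get $\inf_{x\in S}W\ge c\,T_nh_n^d$ for large $n$. Also $N\le T_n$ for large $n$, so that $\ell\le CL_n$ eventually for each fixed $\delta$. Apply Theorem 1 and let $\delta\downarrow0$. ■

**Proof of Corollary 2.** In both models, $\bar F(y|u)=\bar F(y|x)^{\theta(u)/\theta(x)}$, so $B_n=O(h_n\log(1/\alpha_n))$. Furthermore, $\log(1+R_n)$ equals $-\theta(x)\log(\hat q_n/q)$ in the Pareto model and $-\theta(x)(\hat q_n-q)$ in the exponential model. Corollary 1 gives the bound.

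For the last claim, let $a_n=n\alpha_n/((\log n)^d\log\log n)$ and take $h_n=(a_n\wedge\log n)^{-1/(2d)}/\log n$. Then $h_n\log\alpha_n\to0$, $L_n\asymp\log\log n$, and $T_nh_n^d\alpha_n/L_n$ is at least of order $\sqrt{a_n}$. ■

## Appendix: proof of auxiliary results

**Proof of Lemma 1.** For a dyadic interval $I=(a2^{-j},(a+1)2^{-j}]\subset(0,1]$, put $H_n(I)=\sum_{i\le n}v_i(\mathbf 1_{U_i\in I}-|I|)$. Let $\lambda=2^{-b}$, with $b\ge0$ an integer. Since $e^y\le1+y+y^2$ for $|y|\le1$, the processes $\exp(\pm\lambda H_n(I)-\lambda^2|I|V_n)$ are supermartingales. By the maximal inequality and a union bound, with probability at least $1-e^{-z}$,

$$|H_n(I)|\le\lambda|I|V_n+\lambda^{-1}\big(z+3+2\log((a+1)(j+1)(b+1))\big)$$

for all $n,a,j,b$.

Fix $n$, and write $V=V_n$ and $\zeta=z+\mathrm{LL}(V)$. The claim is trivial if $V\le\zeta$. Otherwise define $j^*$ by $2^{-j^*}\le\zeta/V<2^{1-j^*}$. For $j\le j^*$, choose $\lambda\le1$ within a factor 2 of $\sqrt{\zeta/(|I|V)}$. Then $j,b\le1+\log_2V$, and so

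$$|H_n(I)|\le C(1+\log(a+1))\sqrt{|I|V\zeta}.$$

Let $t'\in[0,1]$ be a multiple of $2^{-j^*}$ adjacent to $t$, and put $\bar t=t+2^{-j^*}$. The interval $(0,t']$ is a disjoint union of dyadic intervals of distinct lengths $2^{-j}\le\bar t$, with $j\le j^*$ and $a+1\le2^j\bar t$. Summing over these intervals,

$$\Big|\sum_{i\le n}v_i\xi_i(t')\Big|\le C\sum_{j:\,2^j\bar t\ge1}\big(1+\log(2^j\bar t)\big)\sqrt{2^{-j}V\zeta}\le C\sqrt{\bar tV\zeta}\le C\,\Phi(tV,\zeta).$$

By monotonicity, passing from the two neighbours $t'$ to $t$ costs at most $2^{-j^*}V\le\zeta$. ■

**Proof of Proposition 2 in case (b).** We follow the method of [7, 8]; see [17] for related relative deviation bounds. Condition on $\mathscr F_0$. The design is then fixed, and the $U_i$ are independent and uniform.

Fix $s\in\mathbb Z$ and integers $0\le b,l\le a$. Let $\mathscr I$ consist of the first $2^a$ indices with $\operatorname{dist}(X_i,S)\le2^{-s}$, or of all such indices if there are fewer. Consider the vectors

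$$f_i=w_i(x,h)\mathbf 1_{i\le n}\mathbf 1_{U_i\le t},\qquad i\in\mathscr I,$$

where $x\in S$, $h\in(2^{-s-1},2^{-s}]$, $0\le t\le2^{-l}$ and $\sum_{i\in\mathscr I,\,i\le n}w_i\le2^b$. Let $\Gamma=\sup_f|\sum_i(f_i-\mathbb Ef_i)|$. This supremum can be computed over a countable subfamily. Note that $\sum_i\mathbb Ef_i^2\le\sum_i\mathbb Ef_i\le\sigma^2:=2^{b-l}$.

Put $T=\#\{i\in\mathscr I:U_i\le2^{-l}\}$. Given the $U_i$, the vectors $f$ are covered by $C\varepsilon^{-\nu-4}$ Euclidean balls of radius $\varepsilon\sqrt T$. This follows from $(\mathscr K_3)$, since each of the two indicator factors requires at most $C\varepsilon^{-2}$ balls. Their squared norms are at most $y=\min(T,\sigma^2+\Gamma)$. Symmetrization and the entropy bound for Rademacher processes [13] give

$$\mathbb E\Gamma\le C\,\mathbb E\sqrt{y\log(eT/y)}.$$

With $H=1+a-b$, we have $y\log(eT/y)\le Hy+Te^{-H}$ and $e^{-H}\mathbb ET\le\sigma^2$. By Jensen's inequality, $\mathbb E\Gamma\le C\sqrt{H(\sigma^2+\mathbb E\Gamma)}$, whence $\mathbb E\Gamma\le C\Phi(\sigma^2,H)$.

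For independent centred summands bounded by 1, with total variance at most $\sigma^2$, Talagrand's inequality in the form of [12] yields $\mathbb P(\Gamma>2\mathbb E\Gamma+C\Phi(\sigma^2,z))\le e^{-z}$. Take

$$z=\log(1/\delta)+C+2\log(|s|+1)+4\log(a+1)$$

and a union bound over $(s,a,b,l)$. Given $n,x,h,t$ with $W\ge1$ and $t\ge1/N$, choose $a=\lceil\log_2N\rceil$, $b=\lceil\log_2W\rceil$ and $l=\lfloor\log_2(1/t)\rfloor$. Then $|Z_n(t)|\le\Gamma$, $\sigma^2\le4tW$ and $H+z\le C\ell$. ■

**Derivation of the bound of [9].** Work under the assumptions of [9], rescaled so that $(\mathscr K_2)$ holds, and take $S=\mathbb R^d$. Write $\hat q=\hat q_n(\alpha_n|x)$. By (3),

$$|R_n|\le r+A(\hat q,x,h_n)\,\bar F(\hat q|x)/\alpha_n .$$

The proof in [9] uses its a priori bound in the form $|\hat q/q-1|\le\varepsilon_0$. On this range, their ratio condition bounds the last term by a constant multiple of their bias term. It remains to compare $r$ with (1).

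Put $m=nh_n^d\alpha_n$, and let $L'$ be the numerator under the square root in (1). Then $\eta=\kappa\ell/(m\hat g_n(x))$. Their bandwidth condition gives $L'=o(m)$, and $\log n\le L'+\log m\le C\sqrt{L'm}$. Almost surely $\sup_x\hat g_n(x)$ is eventually bounded by a constant [8]. Since $v\log(\kappa/v)\le\kappa$, it follows that $\hat g_n(x)\,\ell\le CL'$ for large $n$. So $\sqrt\eta$ is bounded by (1).

If $W\ge1$, then $\ell\le C\log n$, and $\eta$ is also bounded by (1). If $W<1$, then directly $|R_n|\le1/\alpha_n\le\kappa/(m\hat g_n(x))$, which is again bounded by (1). ■
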